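# Using Water-Filling for a Short Proof of Threshold Optimality in Spectrum Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Secondary User (SU) pays a fixed cost for each transmission on a channel that a Primary User (PU) occupies intermittently. The occupancy is a symmetric two-state Markov chain with flip probability $q\in(0,1/2)$, and the SU observes it only by transmitting. Nam, Tripathi and Love showed that the SU maximizes its time-average reward either by a threshold rule on the Age of Information (AoI) or by never transmitting. We give a short, self-contained proof. We express the cost as a decreasing function of a water level, write down a solution of the Bellman equations, and check it by substitution. The same check proves indexability and gives the Whittle index of every state. The index printed in their paper needs two corrections, which we also provide.

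## I. Introduction

Opportunistic spectrum access lets a low-priority user transmit in the gaps left by a licensed one. When the SU learns about a channel only by using it, each transmission is also a measurement. After a collision, the SU must decide how old that measurement should become before it tries again.

Nam, Tripathi and Love [1] study this question for independent symmetric Markov channels. They decouple the channels and prove that a threshold policy solves each single-channel problem [1, Theorem 2]. They then argue indexability [1, Lemma 4] and state a Whittle index [1, Theorem 3].

In this paper, we prove their threshold theorem in full, together with indexability. Their index formula is false as printed, so we prove a corrected one. The simplification comes from a change of variable. The optimal reward is awkward to express in terms of the cost, but both are explicit functions of one water level. A single sign computation then yields all three results.

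***Related Work.*** The conclusions are known, and our contribution is the proof. Liu and Zhao [2] obtain indexability and the index for general two-state channels. They use convexity of the discounted value function, closed forms for that function and a bound on the passive time, and then treat the average reward. Le Ny, Dahleh and Feron [3] solved the discounted case independently, and Liu, Weber and Zhao [4] give a closed-form index for reset processes. Recently, Niño-Mora [5] recovered the average-reward index through partial conservation laws and a vanishing discount, and Ornee, Kam and Shroff [6] derived an index for ON/OFF channels in the AoI state description. Several of these works cover more general channels than we do.

Closest to our argument is that of Guha, Munagala and Shi [7, Section 2.2]. They obtain the threshold form from strong duality and complementary slackness for an infinite linear program. They then compute the stationary law of each threshold policy and analyze the resulting reward ratio. Our identities (9) are their tight dual constraints, and the cutoff $\bar D$ below appears in their Lemma 2.6. We add the explicit solution of these constraints in terms of the water level, and the differential value function that results.

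Verifying a candidate solution of the Bellman equations is also the method of [1] and [8]. Writing the value of waiting as a sum of positive parts comes from the monotone case of optimal stopping [9].

***Contributions.*** For one symmetric channel with $q\in(0,1/2)$ and time-average reward:

1. We solve the Bellman equations explicitly for every cost $D\ge0$. The verification needs no discounting, linear programming duality or formula for the reward of a threshold policy.
2. We read off threshold optimality, indexability and the Whittle index. The separate monotonicity analysis of the index formula in [1] is replaced by the observation that a decreasing function divided by an increasing one decreases.
3. We identify the two errors in the index of [1].

***Organization.*** Section II gives the model. Section III solves the single-channel problem, Section IV derives the index, and Section V concludes. The appendices hold the full proofs, which rely on none of the cited results.

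## II. System Model

Time is slotted. Let $X(t)=1$ if the PU occupies a given channel in slot $t$, and $X(t)=0$ otherwise.

**Assumption 1.** The process $X(t)$ is a Markov chain, unaffected by the SU, with known transition matrix
$$Q=\begin{bmatrix}1-q&q\\ q&1-q\end{bmatrix},\qquad 0<q<\tfrac12 .$$

***Sensing and Collisions.*** The SU chooses $u(t)=1$ (transmit) or $u(t)=0$ (wait). A transmission delivers one packet if $X(t)=0$ and collides otherwise. Either outcome reveals $X(t)$ before the next slot. A causal policy may use all earlier actions and outcomes, and may randomize.

***Transmission Cost.*** In [1], each collision costs $\gamma$, and the limit on simultaneous transmissions is relaxed with a Lagrange multiplier $C$. Each channel then contributes
$$u(1-X)-\gamma uX-Cu=(1+\gamma)\,u\,(1-X-D),\qquad D=\frac{\gamma+C}{1+\gamma},$$
which leaves one copy of the following problem per channel.

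> **Problem 1** *(Decoupled Problem).* Given $D\ge0$, find a causal policy that maximizes
> $$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T u(t)\big(1-X(t)-D\big).$$

## III. Solving the Decoupled Problem

We first recall the Markov decision process behind Problem 1. For $\Delta\ge0$, put
$$p_\Delta=[Q^\Delta]_{10}=\frac{1-(1-2q)^\Delta}{2},\qquad d_\Delta=p_{\Delta+1}-p_\Delta=q(1-2q)^\Delta .$$
Thus $q=d_0>d_1>\dots>0$ and $\sum_\Delta d_\Delta=1/2$.

***States.*** The state $(x,\Delta)$ records the last observed occupancy $x$ and its age $\Delta\ge1$. By the Markov property, the channel is free with conditional probability
$$b(1,\Delta)=p_\Delta,\qquad b(0,\Delta)=1-p_\Delta .$$

***Rewards and Transitions.*** Waiting earns nothing and leads to $(x,\Delta+1)$. Transmitting earns $b(x,\Delta)-D$ in expectation. It leads to $(0,1)$ with probability $b(x,\Delta)$, and to $(1,1)$ otherwise.

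***Bellman Equations.*** We normalize the differential value function $S$ and define a constant $K$ by
$$S(1,1)=0,\qquad S(0,1)=K-1. \tag{1}$$
The value of transmitting and the advantage of waiting are then
$$A(x,\Delta)=K\,b(x,\Delta)-D,\qquad J(x,\Delta)=S(x,\Delta+1)-A(x,\Delta).$$
With $y^+=\max\{y,0\}$, the Bellman equations of [1, Lemma 2] read
$$\lambda+S(x,\Delta)=\max\{S(x,\Delta+1),\,A(x,\Delta)\}=A(x,\Delta)+J(x,\Delta)^+ . \tag{2}$$

**Lemma 1.** *Let $(\lambda,S)$ solve (1)–(2) with $S$ bounded. From any initial state, no causal policy earns more than $\lambda$, and a policy that always takes a maximizing action in (2) earns $\lambda$.*

*Proof.* This is the standard telescoping argument, recalled in Appendix A. ∎

**Definition 1.** The *threshold policy* $H$, for an integer $H\ge1$, waits in the states $(1,\Delta)$ with $\Delta<H$ and transmits in all other states.

Our candidate solution is motivated as follows. After a collision, postponing the retry from age $m$ to age $m+1$ gains $Kd_m$ and loses $\lambda$. The SU should therefore wait while $d_m$ lies above the water level $s=\lambda/K$. For $0\le s\le q$, define
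$$f(s)=\sum_{m\ge0}(d_m-s)^+,\qquad c(s)=\frac{f(s)}{f(s)+s+q}. \tag{3}$$
The series converges uniformly, so $f$ is continuous. It decreases strictly from $f(0)=1/2$ to $f(q)=0$. Since $c/(1-c)=f(s)/(s+q)$, the function $c$ is also continuous and strictly decreasing, from
$$c(0)=\bar D\triangleq\frac1{1+2q}\qquad\text{to}\qquad c(q)=0 .$$
We attach to each state the number
$$w(1,\Delta)=c(d_\Delta),\qquad w(0,\Delta)=\frac{b(0,\Delta)}{b(0,\Delta)+q}. \tag{4}$$
Because $0<d_\Delta<q$ and $1/2<b(0,\Delta)\le1-q$ for $\Delta\ge1$, we have
$$0<w(1,\Delta)<\bar D<w(0,\Delta)\le 1-q. \tag{5}$$

**Lemma 2.** *For every $D\ge0$, the following is a bounded solution of (1)–(2).*

*(a) If $D<\bar D$, let $s\in(0,q]$ satisfy $c(s)=D$, and set*
$$K=\frac1{f(s)+s+q},\qquad \lambda=Ks,\qquad V_\Delta=K\sum_{m\ge\Delta}(d_m-s)^+,$$
$$S(0,\Delta)=A(0,\Delta)-\lambda,\qquad S(1,\Delta)=A(1,\Delta)-\lambda+V_\Delta .$$

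*(b) If $D\ge\bar D$, set $K=\max\{1,(1-D)/q\}$, $\lambda=0$ and $S=A^+$.*

*In both cases, at every state,*
$$\operatorname{sgn}J(x,\Delta)=\operatorname{sgn}\big(D-w(x,\Delta)\big). \tag{6}$$

*Proof.* We substitute into (1) and (2), using that $d_m$ decreases. Appendix B has the computation. ∎

From now on, $(\lambda,S)$ denotes this solution. The next result is [1, Theorem 2], with the boundary between its two cases made explicit.

> **Theorem 1.** Let $q\in(0,1/2)$ and $D\ge0$, and put $g(H)=\big([Q^{H+1}]_{10}-[Q^H]_{10}\big)\big(S(0,1)+1\big)$.
>
> (i) If $D<1/(1+2q)$, some integer $H^*\ge1$ satisfies
> $$g(H^*)\le\lambda\le g(H^*-1). \tag{7}$$
> Every such threshold policy attains the maximum in (2) at all states and is optimal among all causal policies. Conversely, every optimal threshold satisfies (7).
>
> (ii) If $D\ge1/(1+2q)$, no integer satisfies (7), and never transmitting is optimal.

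*Proof.* In case (i), condition (7) places the water level between $d_{H^*}$ and $d_{H^*-1}$. Appendix C deduces the theorem from this and Lemmas 1 and 2. ∎

## IV. Spectrum Access Policies

An index policy ranks channels by the highest cost at which each is still worth using. One action does not affect a long-run average, so, as in [1], we call an action *optimal in a state* if it attains the maximum in (2). Theorem 1 does not need the next lemma, whose only role is to make this notion unambiguous.

**Lemma 3.** *The solution in Lemma 2 is the only bounded solution of (1)–(2) for which $S(0,\Delta)-S(1,\Delta)\to0$ as $\Delta\to\infty$. For $D<\bar D$, it is the only bounded solution.*

*Proof.* Appendix E applies a maximum principle to the difference of two solutions. ∎

The limit condition says that the content of an infinitely old observation has no value.

### A. Whittle Index

**Definition 2** (Whittle [10]). Let $\mathscr P(D)$ be the set of states in which waiting is optimal. The problem is *indexable* if $\mathscr P(D)$ grows monotonically from the empty set to the whole state space as $D$ goes from $0$ to $\infty$. The *Whittle index* $W(x,\Delta)$ is then the least cost at which both actions are optimal in $(x,\Delta)$.

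> **Theorem 2.** For $q\in(0,1/2)$, Problem 1 is indexable, and
> $$W(1,\Delta)=\frac{p_\Delta-\Delta d_\Delta}{p_\Delta-(\Delta-1)d_\Delta+q},\qquad W(0,\Delta)=\frac{1-p_\Delta}{1-p_\Delta+q}. \tag{8}$$
> In each state, only transmitting is optimal when $D<W$, and only waiting is optimal when $D>W$.

*Proof.* Equation (6) shows that $W=w$. Appendix D evaluates it. ∎

### B. Corrections to the Printed Index

Formula (8) is the symmetric case of the index in [2]. It differs from [1, Theorem 3] in two ways.

First, the value printed there for the state $(1,\Delta)$ is, in our notation,
$$\frac{p_\Delta-\Delta d_{\Delta-1}}{p_\Delta-(\Delta-1)d_{\Delta-1}+q}=c(d_{\Delta-1}).$$
By (7), threshold $\Delta$ is optimal exactly when $c(d_{\Delta-1})\le D\le c(d_\Delta)$. The printed value is the left end of this interval, whereas the index is the right end. For example, [1] gives the state $(1,1)$ index $0$. But at $D=0$ we have $J(1,1)=-q$, since waiting forgoes a costless chance of a packet. The true index is $W(1,1)=q$.

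Second, [1] gives the states $(0,\Delta)$ an infinite index. This is incompatible with indexability, under which every state eventually enters $\mathscr P(D)$. Within one channel, (5) confirms that these states outrank all states $(1,\Delta')$. Across channels the finite value matters: $W(0,1)=0.6$ when $q=0.4$, while $W(1,\Delta)\to5/6$ when $q=0.1$.

## V. Conclusion

We solved the decoupled problem for a symmetric, positively correlated channel by parametrizing its cost with a water level. Threshold optimality, indexability and the Whittle index all follow from the sign identity (6). It would be interesting to find a similar parametrization when sensing is noisy, so that a transmission no longer resets the state to one of two values.

## Appendix A. Proof of Lemma 1: Verification

Let $Z_t$ be the state and $r_t$ the reward in slot $t$. Let $\ell_t\ge0$ be the amount by which the chosen action falls short of the maximum in (2). Given the history and the action, $r_t+S(Z_{t+1})$ has mean $\lambda+S(Z_t)-\ell_t$. Summing over $t$ and using that $S$ is bounded,
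$$\frac1T\,\mathbb E\sum_{t=1}^T r_t=\lambda-\frac1T\,\mathbb E\sum_{t=1}^T\ell_t+O(1/T).$$
Both claims follow. ∎

## Appendix B. Proof of Lemma 2: Explicit Solution

In both cases $K>0$ and $S$ is bounded.

**Case (a).** The definitions of $s$, $K$ and $\lambda$ give
$$D=V_0,\qquad D+\lambda+Kq=1. \tag{9}$$
Since $p_1=d_0=q\ge s$, we obtain (1):
$$S(1,1)=K(q-s)+V_1-D=V_0-D=0,\qquad S(0,1)=K-(Kq+D+\lambda)=K-1 .$$
Next, substitution gives
$$J(0,\Delta)=-K(d_\Delta+s)<0,\qquad J(1,\Delta)=K(d_\Delta-s)+V_{\Delta+1}.$$
The first relation proves (2) at $(0,\Delta)$. It also proves (6) there, as $D<\bar D<w(0,\Delta)$.

If $d_\Delta>s$, then $J(1,\Delta)=V_\Delta>0$. If $d_\Delta\le s$, then $V_\Delta=V_{\Delta+1}=0$ because $d_m$ decreases, so $J(1,\Delta)=K(d_\Delta-s)\le0$. Either way $J(1,\Delta)^+=V_\Delta$, which is (2) at $(1,\Delta)$. Moreover, $J(1,\Delta)$ has the sign of $d_\Delta-s$. As $c$ decreases strictly, this is the sign of $c(s)-c(d_\Delta)=D-w(1,\Delta)$.

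**Case (b).** From $D\ge1/(1+2q)$ we get $1\le 2D$ and $(1-D)/q\le2D$, so $K\le2D$. Since $p_\Delta<1/2$, it follows that $A(1,\Delta)<0$. Hence $S(1,\Delta)=0$ and $J(1,\Delta)>0$. This proves the first half of (1) and proves (2) at $(1,\Delta)$. It also proves (6) there, as $D\ge\bar D>w(1,\Delta)$.

The second half of (1) is $(K(1-q)-D)^+=K-1$. For $D\le1-q$, it holds because $Kq=1-D$ and $K\ge1$. For $D>1-q$, both sides vanish.

Finally, $A(0,\Delta)$ decreases strictly in $\Delta$. Therefore
$$\max\{A(0,\Delta+1)^+,\,A(0,\Delta)\}=A(0,\Delta)^+,$$
which is (2), and $J(0,\Delta)$ has the sign of $-A(0,\Delta)$. Since $K$ is nonincreasing in $D$, the quantity $A(0,\Delta)$ decreases strictly in $D$. It vanishes at $D=w(0,\Delta)$, where $K=1/(b(0,\Delta)+q)$ by (4) and (5). This proves (6) at $(0,\Delta)$. ∎

## Appendix C. Proof of Theorem 1: Optimal Threshold

Note that $g(H)=Kd_H$.

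(i) Since $\lambda=Ks$, condition (7) reads $d_{H^*}\le s\le d_{H^*-1}$. Such an $H^*$ exists because $0<s\le d_0$ and $d_m\downarrow0$. By (6), $J(0,\Delta)<0$ and $J(1,\Delta)$ has the sign of $d_\Delta-s$. So threshold $H^*$ takes a maximizing action in every state, and it is optimal by Lemma 1.

Conversely, suppose $H$ violates (7). If $d_H>s$, threshold $H$ takes a non-maximizing action at $(1,H)$. If $d_{H-1}<s$, then $H\ge2$ and it does so at $(1,H-1)$. Under this policy the state enters the finite closed irreducible class $\{(0,1),(1,1),\dots,(1,H)\}$, so the offending state has positive long-run frequency. By the identity in Appendix A, the policy earns less than $\lambda$.

(ii) Here $\lambda=0<g(H)$ for all $H$, so (7) fails. Never transmitting earns $0=\lambda$ and is optimal by Lemma 1. ∎

## Appendix D. Proof of Theorem 2: Indexability

By (6), $\mathscr P(D)=\{(x,\Delta):w(x,\Delta)\le D\}$, and the two actions tie only at $D=w(x,\Delta)$. This set grows with $D$. By (5), it is empty at $D=0$ and contains every state once $D\ge1-q$. Hence the problem is indexable and $W=w$. Substituting
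$$f(d_\Delta)=\sum_{m<\Delta}(d_m-d_\Delta)=p_\Delta-\Delta d_\Delta$$
into (3) and (4) gives (8). ∎

## Appendix E. Proof of Lemma 3: Uniqueness

Our solution meets the limit condition. In case (a), $S(0,\Delta)-S(1,\Delta)=K(1-2p_\Delta)-V_\Delta\to0$. In case (b), both terms tend to $(K/2-D)^+=0$.

Let $S'$ be another bounded solution. By Lemma 1 it has the same $\lambda$. Put $F=S'-S$, so that $F(1,1)=0$. From any state, follow a stationary policy that is maximizing for $S'$, and stop on reaching $(1,1)$. Subtracting the two Bellman equations shows that $F(Z_t)$ is a bounded submartingale. Its initial value is therefore at most the mean of its limit. Each transmission leads to $(1,1)$ with probability at least $q$. So, almost surely, the process either stops or eventually waits forever.

**Case (a).** Each waiting slot raises $S'$ by $\lambda>0$, so waiting forever is impossible. Thus $F\le0$. Exchanging $S$ and $S'$ gives $F=0$.

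**Case (b).** Here $\lambda=0$, so $S'(x,\Delta)$ is nonincreasing in $\Delta$ by (2). By the limit condition, $S'(0,\Delta)$ and $S'(1,\Delta)$ have a common limit $a\le S'(1,1)=0$. The limit of $F(Z_t)$ is then $0$ or $a$, so $F\le0$. Exchanging the roles of $S$ and $S'$ gives $F\ge a$.

In particular $S'(0,1)\le S(0,1)$, so the value of transmitting at $(1,\Delta)$ under $S'$ is at most $A(1,\Delta)<0$. Starting from $S'(1,1)=0$, equation (2) now forces $S'(1,\Delta)=0$ for all $\Delta$. Hence $a=0$ and $F=0$. ∎
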